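\documentclass[a4paper,12pt]{article}
\usepackage[left=30mm,top=32mm,right=30mm,bottom=33mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theo}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[equation]{Remark}
\newtheorem{exam}[equation]{Example}
\newenvironment{pf}[1]{\noindent{\sc Proof}#1. }{\hspace*{\fill}$\diamondsuit$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\partial}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sk}[2]{\langle #1,#2\rangle}
\newcommand{\cball}[2]{\overline{B_{#2}(#1)}}
\newcommand{\diam}{\operatorname{diam}}
\allowdisplaybreaks

\title{A Kurdyka--\L ojasiewicz inequality for gradients\\ of definable functions on sets}
\author{Claude}
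\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f:\R^n\to\R$ be locally Lipschitz continuous and definable in an o-minimal
structure, e.g.\ semialgebraic. We prove a Kurdyka--\L ojasiewicz inequality for
convex combinations of generalized gradients taken at different points of a
bounded set. As a consequence, methods with sufficient descent that use
gradients on balls, such as gradient sampling, produce sequences of finite
length, provided there is an accumulation point and the nondecreasing tolerance
$T(\ep)$ for radius $\ep$ satisfies $\int_0^1 d\ep/T(\ep)<\infty$. This condition
is sharp for that class of methods. With a linear tolerance, even exact steepest
descent on balls can accumulate at a whole circle for a semialgebraic function
on $\R^3$. Finite length is also shown for nonconvex proximal bundle methods with
quadratic locality measure, if iterates and trial points are bounded and the
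proximal matrices are uniformly positive definite with bounded condition numbers.
\end{abstract}

\section{Introduction}

One gradient at the current point is not enough for robust descent on a nonsmooth
function $f$. Goldstein's method \cite{Goldstein}, gradient sampling
\cite{BLO,Kiwiel07}, and bundle methods \cite{Mifflin,Kiwiel85,SZ} therefore use
a convex combination of generalized gradients from several points. In the
terminology of Mankau \& Schuricht \cite{MS} this is an element of the gradient
$\pa f(A)$ of $f$ on a set $A$. For nonconvex $f$ the standard theorems about
such methods say that accumulation points of the iterates are critical. Whether
the iterates converge is left open if critical points are not isolated
(cf.\ \cite[Theorem 3.24, Prop.\ 3.25]{MS2}).

For methods that are controlled by a gradient at a single point, this question
has a very general answer. Let $f$ be definable in an o-minimal structure, as are
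all semialgebraic functions and all functions built from them with $\exp$ and
$\log$. Then, on bounded sets and for values $f(x)\ne c$ close to a given $c$,
one has the Kurdyka--\L ojasiewicz inequality
\begin{equation}\label{KL}
 \psi\big(|f(x)-c|\big)\,\norm{a}\ge1\quad\text{for all }a\in\pa f(x)
\end{equation}
with an integrable function $\psi$ (cf.\ \cite{Kurdyka,BDLS}), and it forces the
iterates to have finite length (cf.\ \cite{AMA,AB,ABS}). But \eqref{KL} says
nothing about a convex combination of gradients from different points. These
gradients may cancel, and that is precisely why they are combined.

We consider locally Lipschitz continuous definable functions $f:\R^n\to\R$. No
convexity, Clarke regularity, or growth condition is imposed, and critical
points need not be isolated. In Section~\ref{ineq} we extend \eqref{KL} to
arbitrary convex combinations of gradients from a bounded set
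(Theorem~\ref{main}). Here $f(x)$ has to be replaced with the averaged
linearization of $f$ at $x$, and the root mean square distance of the points from
$x$ has to be added to $\norm a$. An inequality for $\pa f(A)$ follows.
Section~\ref{balls} treats methods with sufficient descent that move only if the
chosen element of $\pa f(\cball x\ep)$ has norm at least $T(\ep)$, with $T$
nondecreasing. If $1/T$ is integrable at zero, every such sequence with an
accumulation point has finite length (Theorem~\ref{conv}), and this fails for
every other $T$. For linear $T$ we construct a semialgebraic function on $\R^3$
for which even the optimal descent directions of \cite{MS} lead infinitely often
around a circle of minimizers (Theorem~\ref{cycle}). In Section~\ref{bundle} we
prove finite length for proximal bundle methods with the classical quadratic
locality measure, assuming bounded iterates and trial points and suitably bounded
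proximal matrices (Theorem~\ref{bconv}). No tolerance is needed there, and the
exponent two in the locality measure turns out to be the largest possible one.

Let us mention the closest earlier results. Davis \& Jiang \cite{DJ} prove a
gradient inequality on balls near a minimizer with quadratic growth and a smooth
substructure. Kong \& Lewis \cite{KL}, Gebken \cite{Gebken}, and Lewis \& Pirani
\cite{LP} also study gradients on balls near a minimizer under growth conditions.
Noll \cite{Noll} applies the pointwise inequality to nonsmooth descent methods
under additional assumptions, and Atenas et al.\ \cite{ASSS} obtain convergence
of bundle methods for weakly convex functions with an error bound. We are not
aware of an earlier theorem giving convergence of the iterates of gradient
sampling or bundle methods for general definable Lipschitz functions. Our proof
uses the talweg argument of Kurdyka \cite{Kurdyka} (cf.\ also \cite{BDLM}) and the
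chain rule from \cite{BDLS,DDKL}. The new step is to apply them to the averaged
linearization, considered as a function of the points, the gradients, and the
square roots of the weights. The passage from a gradient inequality to finite
length and to rates follows \cite{AMA,AB}.

\medskip

{\it Notation:} We equip $\R^n$ with the Euclidean scalar product
$\sk\cdot\cdot$ and norm $\norm\cdot$, and $e_1,\dots,e_n$ is the standard basis.
$B_\ep(x)$ is the open ball and $]s,t[$ the open interval. Clarke's generalized
gradient is $\pa f(x)$ (cf.\ \cite{Clarke}), and $x$ is critical if
$0\in\pa f(x)$. As in \cite{MS},
\[
 \pa f(A):=\overline{\operatorname{conv}}\bigcup_{y\in A}\pa f(y)\,.
\]
A sequence $(x_k)$ has finite length if $\sum_k\norm{x_{k+1}-x_k}<\infty$. We
call $\psi:\,]0,\rho[\,\to\,]0,\infty[$ {\it admissible} if it is nonincreasing
and integrable.

\section{Gradient inequality on sets}\label{ineq}

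We fix an o-minimal structure on the real field, and {\it definable} refers to
that structure (cf.\ \cite{vdDM}). The reader may always think of semialgebraic
sets and functions. Sets described by first order formulas in definable data are
definable, and definable subsets of $\R$ are finite unions of points and
intervals. In particular the graph of $\pa f$ is definable for a locally
Lipschitz continuous definable $f$, by \cite[Theorem 2.5.1]{Clarke} and
Carath\'eodory's theorem. We use three further facts.
\begin{itemize}
\item[(D1)] {\it Monotonicity} (cf.\ \cite[Section 4]{vdDM}). A definable map
 $z:\,]0,\rho[\,\to\R^N$ is, after decreasing $\rho$, continuously
 differentiable with monotone components.
\item[(D2)] {\it Choice} (cf.\ \cite[Section 4]{vdDM}). A definable family of
 nonempty sets $Z_r$ has a definable selection $r\mapsto z(r)\in Z_r$.
\item[(D3)] {\it Chain rule} (cf.\ \cite[Theorem 5.8]{DDKL}). If $f$ is locally
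 Lipschitz continuous and definable and $y(\cdot)$ is a locally absolutely
 continuous curve, then for almost every $r$ we have
 $(f\circ y)'(r)=\sk a{y'(r)}$ for all $a\in\pa f(y(r))$.
\end{itemize}

Let $K\subset\R^n$ be a closed ball and let $f$ be Lipschitz continuous of rank
$L\ge1$ on a neighborhood of $K$. A {\it bundle} on $A\subset K$ is a finite
family $b=(\la_i,y_i,a_i)_{i=1}^m$ of any size $m$ with
\[
 \la_i\ge0\,,\quad\sum_i\la_i=1\,,\quad y_i\in A\,,\quad a_i\in\pa f(y_i)\,.
\]
We define its {\it gradient}, {\it linearization}, and {\it spread} by
\begin{gather*}
 a_b:=\sum_i\la_ia_i\,,\qquad
 \ell_b(x):=\sum_i\la_i\big(f(y_i)+\sk{a_i}{x-y_i}\big)\,,\\
 s_b(x):=\Big(\sum_i\la_i\norm{x-y_i}^2\Big)^{1/2}.
\end{gather*}
Thus $\pa f(A)$ is the closure of the set of all $a_b$ with $b$ a bundle on $A$.
Since $\norm{a_i}\le L$,
\begin{equation}\label{err}
 |\ell_b(x)-f(x)|\le2L\sum_i\la_i\norm{x-y_i}\le2L\,s_b(x)
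 \quad\text{for all }x\in K\,.
\end{equation}

\begin{theo}[gradient inequality for bundles]\label{main}
Let $f:\R^n\to\R$ be locally Lipschitz continuous and definable, let $K$ be a
closed ball, and let $c\in\R$. Then there are $\rho>0$ and an admissible $\psi$
on $]0,\rho[$ such that
\begin{equation}\label{main-e}
 \psi\big(|\ell_b(x)-c|\big)\,\big(\norm{a_b}+s_b(x)\big)\ge1
\end{equation}
for all $x\in K$ and all bundles $b$ on $K$ with $0<|\ell_b(x)-c|<\rho$. If $f$ is
semialgebraic, we can take $\psi(r)=Cr^{-\theta}$ with $C>0$ and
$\theta\in[0,1[$.
\end{theo}

For bundles on $\{x\}$ this is \eqref{KL}. We record the consequence for
gradients on sets first and give both proofs afterwards.

\begin{cor}[gradient inequality on sets]\label{sets}
Let $f$, $K$, $c$ be as in Theorem~\ref{main} and $L$ as above. Then there are
$\rho>0$ and an admissible $\psi$ on $]0,\rho[$ such that
\[
 \psi\big(|f(x)-c|\big)\,\min_{a\in\pa f(A)}\norm a\ge1
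\]
whenever $x\in A\subset K$, $\;0<|f(x)-c|<\rho$, and $4L\diam A\le|f(x)-c|$.
\end{cor}

\begin{pf}{ of Theorem \ref{main}}
It suffices to treat $\ell_b(x)>c$. The other case follows with $-f$ and $-c$, and
we then add the two functions $\psi$.

For fixed $x$ the vector $\big(a_b,\ell_b(x),s_b(x)^2\big)\in\R^{n+2}$ is a convex
combination of the corresponding vectors of the single points $y_i$. By
Carath\'eodory's theorem we may thus assume that $m=n+3$. We write
$\la_i=\mu_i^2$ and consider
\[
 Z:=\Big\{z=\big(x,(\mu_i,y_i,a_i)_{i=1}^m\big)\;\Big|\;
 x,y_i\in K,\ a_i\in\pa f(y_i),\ \sum_i\mu_i^2=1\Big\}\,.
\]
This set is definable. It is compact, since $\pa f$ has closed graph and is
bounded on $K$. The functions $\ell(z):=\ell_b(x)$ and
$g(z):=\norm{a_b}+s_b(x)$ are continuous and definable on $Z$.

For small $\rho>0$ the interval $]c,c+\rho[$ is either disjoint from the definable
set $\ell(Z)$, and nothing has to be shown, or it is contained in $\ell(Z)$. In
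the latter case we set
\[
 \gamma(r):=\min\{g(z)\mid z\in Z,\ \ell(z)=c+r\}\quad\text{for }r\in\,]0,\rho[\,.
\]
By (D2) there is a definable curve $z(r)$ of minimizers. By (D1) we can assume
that it is continuously differentiable with monotone components. These
components are bounded. Hence the continuous function
\[
 V(r):=\norm{x'(r)}+\sum_i\big(\norm{a_i'(r)}+4L\,|\mu_i'(r)|\big)
\]
is integrable on $]0,\rho[$.

Along the curve let $\ell_i:=f(y_i)+\sk{a_i}{x-y_i}$. By (D3) the terms containing
$y_i'$ cancel in the derivative and
\[
 \ell_i'=\sk{a_i}{x'}+\sk{a_i'}{x-y_i}\quad\text{for almost every }r\,.
\]
We now differentiate $c+r=\sum_i\mu_i^2\ell_i$. Using $\sum_i\mu_i\mu_i'=0$ we get
\[
 1=\sk{a_b}{x'}+\sum_i\mu_i^2\sk{a_i'}{x-y_i}
   +2\sum_i\mu_i\mu_i'\big(\ell_i-f(x)\big)\,.
\]
Here $|\ell_i-f(x)|\le2L\norm{x-y_i}$, $\;|\mu_i|\le1$, and
$|\mu_i|\,\norm{x-y_i}\le s_b(x)$. Therefore
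\[
 1\le\norm{a_b}\,\norm{x'}+s_b(x)\sum_i\big(\norm{a_i'}+4L|\mu_i'|\big)
 \le\gamma(r)\,V(r)\,.
\]
This holds for almost every $r$ and, by continuity, for all $r\in\,]0,\rho[$.
Consequently $\gamma$ is positive and $1/\gamma\le V$ is integrable. By (D1) we
can assume that $1/\gamma$ is monotone. If it is nonincreasing, we take
$\psi=1/\gamma$. Otherwise it is bounded near zero and we take a constant $\psi$.
The definition of $\gamma$ gives \eqref{main-e}.

If $f$ is semialgebraic, so is $\gamma$, and its Puiseux expansion gives
$\gamma(r)=r^\theta(\gamma_0+o(1))$ with $\gamma_0>0$. We have $\theta\ge0$ as
$\gamma$ is bounded and $\theta<1$ as $1/\gamma$ is integrable.
\end{pf}

\begin{pf}{ of Corollary \ref{sets}}
Let $\rho_0$, $\psi_0$ be given by Theorem~\ref{main} and choose
$\rho\le\rho_0/2$ with $\int_0^\rho\psi_0\le\frac12$. Let $r:=|f(x)-c|$ and let
$b$ be a bundle on $A$. Then $s_b(x)\le r/(4L)$ and, by \eqref{err},
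\[
 \tfrac r2\le|\ell_b(x)-c|\le\tfrac{3r}2<\rho_0\,.
\]
Hence $\psi_0(\frac r2)(\norm{a_b}+s_b(x))\ge1$. Since $\psi_0$ is nonincreasing,
\[
 \psi_0(\tfrac r2)\,s_b(x)\le\tfrac r2\,\psi_0(\tfrac r2)
 \le\int_0^{r/2}\psi_0\le\tfrac12\,.
\]
Thus $\psi(r)\norm{a_b}\ge1$ for $\psi(r):=2\psi_0(\frac r2)$, and the $a_b$ are
dense in $\pa f(A)$.
\end{pf}

\begin{exam}
Let $f(x)=|x|$ on $\R$, let $c=0$, and let $x=r>0$. The bundle with the points
$\pm r$ and equal weights has $a_b=0$ and $s_b(x)=\sqrt2\,r$. Since $1/r$ is not
integrable, $\ell_b(x)$ cannot be replaced with $f(x)$ in Theorem~\ref{main}.
Moreover $0\in\pa f([0,r])$. Hence the bound for $\diam A$ in
Corollary~\ref{sets} is optimal up to the constant.
\end{exam}

\begin{rem}
About $\pa f$ we have only used that it is locally bounded, has a closed
definable graph, and satisfies (D3). Thus Theorem~\ref{main} remains true, with
the same proof and a larger $L$, for every locally bounded definable conservative
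field of $f$ in the sense of Bolte \& Pauwels \cite{BP}. Such fields describe the
output of automatic differentiation.
\end{rem}

\section{Descent on balls}\label{balls}

A {\it tolerance} is a nondecreasing function $T:\,]0,\infty[\,\to\,]0,\infty[$.
We say that $(x_k)$ is a {\it descent sequence} for $f$ with tolerance $T$ if there
is $\sigma>0$ with the following property. For every $k$ with $x_{k+1}\ne x_k$
there are $\ep_k>0$ and $a_k\in\pa f(\cball{x_k}{\ep_k})$ such that
\begin{equation}\label{desc}
 \norm{a_k}\ge T(\ep_k)\quad\text{and}\quad
 f(x_{k+1})\le f(x_k)-\sigma\norm{a_k}\,\norm{x_{k+1}-x_k}\,.
\end{equation}
Notice that $a_k$ need not have minimal norm, that the radii need not be monotone,
and that direction and size of the step are not prescribed.

The model case is {\it steepest descent on balls}, i.e.\ the step of Goldstein
\cite{Goldstein} combined with halving of the radius. Starting from $x_0$ and
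$\ep_0>0$, let $\tilde a_k$ be the element of minimal norm in
$\pa f(\cball{x_k}{\ep_k})$ and set
\begin{equation}\label{alg}
 (x_{k+1},\ep_{k+1}):=
 \begin{cases}
  \big(x_k,\ \ep_k/2\big)&\text{if }\norm{\tilde a_k}<T(\ep_k)
      \quad\text{(null step)},\\[1mm]
  \big(x_k-\ep_k\tilde a_k/\norm{\tilde a_k},\ \ep_k\big)&\text{otherwise}
      \quad\text{(descent step)}.
 \end{cases}
\end{equation}
In a descent step we move in the optimal descent direction on the ball and
\begin{equation}\label{gold}
 f(x_{k+1})\le f(x_k)-\ep_k\norm{\tilde a_k}
\end{equation}
(cf.\ \cite[Prop.\ 2.3, Theorem 3.10]{MS}). Hence \eqref{desc} holds with
$\sigma=1$.

\begin{theo}[convergence of descent sequences]\label{conv}
Let $f:\R^n\to\R$ be locally Lipschitz continuous and definable and let $T$ be a
tolerance with
\begin{equation}\label{dini}
 \int_0^1\frac{d\ep}{T(\ep)}<\infty\,.
\end{equation}
Then every descent sequence with tolerance $T$ that has an accumulation point has
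finite length and, thus, converges.
\end{theo}

\begin{cor}\label{sd}
Let $f$ and $T$ be as in Theorem~\ref{conv}, let $T(\ep)\to0$ as $\ep\to0$, and
let $\{f\le f(x_0)\}$ be bounded. Then the sequence $(x_k)$ given by \eqref{alg}
has finite length and converges to a critical point of $f$.
\end{cor}

We separate the standard part of the argument (cf.\ \cite{AMA}), since it is needed
again in Section~\ref{bundle}.

\begin{lem}\label{len}
Let $f$ be continuous, let $f(x_k)$ be nonincreasing, let $\bar x$ be an
accumulation point of $(x_k)$, and set $r_k:=f(x_k)-f(\bar x)$. Suppose that
$\chi$ is admissible on $]0,\rho[$ and that
\begin{equation}\label{len-e}
 r_k>0\quad\text{and}\quad\norm{x_{k+1}-x_k}\le\chi(r_k)(r_k-r_{k+1})
\end{equation}
whenever $x_{k+1}\ne x_k$, $\;\norm{x_k-\bar x}\le1$, and $r_k<\rho$. Then
\[
 \sum_{j\ge k}\norm{x_{j+1}-x_j}\le\int_0^{r_k}\chi
 \quad\text{for all large }k\,.
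\]
\end{lem}

\begin{pf}{}
The $r_k$ decrease to zero. Choose $k_0$ with $r_{k_0}<\rho$ and
$\norm{x_{k_0}-\bar x}+\int_0^{r_{k_0}}\chi\le1$. The right hand side of the
estimate in \eqref{len-e} is at most $\int_{r_{k+1}}^{r_k}\chi$. By induction we
get $\norm{x_k-\bar x}\le1$ and
$\norm{x_{k+1}-x_k}\le\int_{r_{k+1}}^{r_k}\chi$ for all $k\ge k_0$. Summation gives
the assertion.
\end{pf}

\begin{pf}{ of Theorem \ref{conv}}
Let $\bar x$ be an accumulation point and let $r_k$ be as in Lemma~\ref{len}. We
apply Corollary~\ref{sets} with $K=\cball{\bar x}2$ and $c=f(\bar x)$, where we
can assume that $\rho\le1$. Let $x_{k+1}\ne x_k$, $\;\norm{x_k-\bar x}\le1$, and
$r_k<\rho$. Then $r_k>r_{k+1}\ge0$ by \eqref{desc}. If $8L\ep_k\le r_k$, the
corollary applies to $A=\cball{x_k}{\ep_k}\subset K$ and gives
$1/\norm{a_k}\le\psi(r_k)$. Otherwise $\norm{a_k}\ge T(r_k/(8L))$. In both cases
\eqref{desc} implies \eqref{len-e} with
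\[
 \chi(r):=\frac1\sigma\Big(\psi(r)+\frac1{T(r/(8L))}\Big)\,,
\]
and $\chi$ is admissible by \eqref{dini}.
\end{pf}

\begin{pf}{ of Corollary \ref{sd}}
By Theorem~\ref{conv} the sequence has finite length and a limit $\bar x$. There
are infinitely many null steps, since otherwise \eqref{gold} gives
$f(x_k)\to-\infty$. Hence $\ep_k\to0$, and $\tilde a_k\to0$ along the null steps.
Upper semicontinuity of gradients on sets (cf.\ \cite[Prop.\ 2.6]{MS}) yields
$0\in\pa f(\bar x)$.
\end{pf}

\begin{rem}
Let $f$ be as in Theorem~\ref{conv}.
\begin{enumerate}
\item[(1)] Algorithm 3.8 of Mankau \& Schuricht \cite{MS2} enforces \eqref{desc}
 with a control function $T_1$ and with norms that may change in each step, but
 are equivalent to $\norm\cdot$ with a uniform constant $C$. It thus generates
 descent sequences with tolerance $T_1(\ep/C)/C$. By
 \cite[Theorem 3.24]{MS2} accumulation points are critical. Hence, if $T_1$
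 satisfies \eqref{dini}, an infinite sequence of iteration points either satisfies
 $\norm{x_k}\to\infty$ or converges with finite length to a critical point.
\item[(2)] In gradient sampling (cf.\ \cite{Kiwiel07}) each null step multiplies
 the radius by $\mu\in\,]0,1[$ and the tolerance, which we assume to be positive,
 by $\vartheta\in\,]0,1]$. This corresponds to $T(\ep)=\tau\ep^p$ with
 $p=\log\vartheta/\log\mu$. The Armijo rule gives the second condition in
 \eqref{desc}. A perturbation of the new point by at most the step length that
 keeps the Armijo decrease merely halves $\sigma$. Thus, for $\mu<\vartheta$,
 every run with an accumulation point converges, whatever points are sampled.
\end{enumerate}
\end{rem}

\begin{exam}
We show that Theorem~\ref{conv} fails for every tolerance violating \eqref{dini}.
Such $T$ tends to zero at zero. Choose $r_0>0$ with $T(r_0)\le\frac16$ and let
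$r_{k+1}:=r_k(1-3T(r_k))$. Then $r_k\to0$ and $r_{k+1}\ge r_k/2$. Hence
\[
 3\sum_kr_k=\sum_k\frac{r_k-r_{k+1}}{T(r_k)}\ge\int_0^{r_0}\frac{dt}{T(2t)}=\infty\,.
\]
For $f(\xi_1,\xi_2)=|\xi_1|$ we take
\[
 x_k=\big((-1)^kr_k,z_k\big)\,,\quad\ep_k=r_k\,,\quad
 a_k=\big((-1)^kT(r_k),0\big)\,,\quad z_{k+1}=z_k\pm(r_k+r_{k+1})\,.
\]
Then $a_k\in[-1,1]\times\{0\}=\pa f(\cball{x_k}{\ep_k})$ and
$\norm{x_{k+1}-x_k}\le3r_k$, so that \eqref{desc} holds with $\sigma=1$. The signs
can be chosen such that $(z_k)$ is bounded and does not converge.
\end{exam}

This example uses the freedom in the choice of $a_k$ and of the direction. But for
linear tolerances, which are the borderline case among the powers of $\ep$,
optimal choices do not help either.

\begin{theo}[nonconvergence of steepest descent on balls]\label{cycle}
Let $T(\ep)=\tau\ep$ with $\tau>0$ and let
$S:=\{(w,0)\in\R^2\times\R\mid\norm w=1\}$. There is a locally Lipschitz
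continuous semialgebraic $f:\R^3\to\R$ with $f=0$ on $S$ and
$f\ge2\tau\operatorname{dist}(\cdot,S)$ such that the following holds. If
\[
 x_0=(w_0,0)\,,\quad0<r_0:=\norm{w_0}-1\le\tfrac1{100}\,,\quad
 \ep_0\ge\tfrac{r_0}6\,,
\]
then the set of accumulation points of the sequence $(x_k)$ given by \eqref{alg}
is $S$.
\end{theo}

The function has two opposite walls above and below the plane of $S$. The vertical
components of their gradients cancel, and a small tangential component remains.
Four such pairs are switched on and off along the circle, so that this component
always has the same sign.

\medskip

\begin{pf}{}
Let $J$ be the rotation of $\R^2$ by $\frac\pi2$ and let
$E:=\{(\pm1,0),(0,\pm1)\}$. For $w\in\R^2$ and $v\in E$ we set
\begin{gather*}
 P(w):=\frac w{\max\{1,\norm w\}}\,,\qquad\delta(w):=\big|\norm w-1\big|\,,\\
 g_v(w):=\tfrac12+\sk v{P(w)}\le\tfrac32\,,\qquad
 m_v(w):=16-8\sk{Jv}{P(w)}\in[8,24]\,,
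\end{gather*}
and we define
\[
 F(w,u):=\max\Big\{\delta(w),\ |u|,\
 \max_{v\in E}\min\big\{m_v(w)|u|,\ g_v(w)\delta(w)\big\}\Big\}\,.
\]
Then $F$ is locally Lipschitz continuous, semialgebraic, and even in $u$. Moreover
$F(w,0)=\delta(w)$ and $F\ge\frac12\operatorname{dist}(\cdot,S)$. We take
$f:=4\tau F$. Its iterates are those of $F$ with tolerance $\ep/4$, and we study
these.

In (a)--(d) let $x=(w,0)$ with $0<r:=\norm w-1\le\frac1{100}$, let $0<\ep<r$, let
$A:=\cball x\ep$, and let $\tilde a$ be the element of minimal norm in $\pa F(A)$.
For $y=(w',u')\in A$ we write
\[
 \delta_y:=\norm{w'}-1\in[r-\ep,r+\ep]\,,\quad
 n_y:=(P(w'),0)\,,\quad t_y:=(JP(w'),0)\,.
\]
Since $P$ is the projection onto the unit disk,
$\norm{n_y-n_x}=\norm{t_y-t_x}\le\ep$.

\smallskip
(a) {\it The gradient on $A$.} The ten functions $\delta$, $|u|$, $m_v|u|$,
$g_v\delta$ are analytic and pairwise different on each of the two connected sets
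$\{\norm w>1,\ \pm u>0\}$. Outside a null set their values are therefore
different, and $F$ locally agrees with one of them. If this is $m_v|u|$ or
$g_v\delta$, then $F=\min\{m_v|u|,g_v\delta\}\ge\delta$. Thus $g_v\ge1$, i.e.\
$\sk v{P}\ge\frac12$. If it is $m_v|u|$, we also get
$\frac13\delta\le8|u|\le\frac32\delta$. At $y=(w',u')$ we have
\begin{align*}
 \nabla(g_v\delta)&=g_v\,n_y+\frac{\delta_y\sk v{JP(w')}}{\norm{w'}}\,t_y\,,\\
 \nabla(m_v|u|)&=-\frac{8|u'|\sk v{P(w')}}{\norm{w'}}\,t_y\pm m_ve_3\,.
\end{align*}
By \cite[Theorem 2.5.1]{Clarke}, $\pa F(y)$ is the convex hull of the limits of
gradients taken outside the null set. Hence $\pa F(A)$ is the convex hull of a set
$G\subset\pa F(A)$ each of whose elements belongs to $\pa F(y)$ for some $y\in A$
and has one of the following types:
\begin{itemize}
\item[(i)] $p\,n_y+q\,t_y$ with $p\ge1$ and $|q|\le\delta_y$, which requires
 that $F(y)$ equals $\delta_y$ or some $g_v(w')\delta_y$,
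\item[(ii)] $-q\,t_y+p\,e_3$ with $p\in\R$ and $\frac17\delta_y\le q\le2\delta_y$,
\item[(iii)] $\pm e_3$, which requires that $|u'|\ge\delta_y$.
\end{itemize}

(b) {\it If $\ep\le\frac r3$, then $\norm{\tilde a}\ge\frac\ep4$.} Here
$\frac23r\le\delta_y\le\frac43r$ and type (iii) does not occur. For
$h_0:=t_x-3r\,n_x$ we have $\norm{h_0}\le1.001$ and
\[
 \sk{n_y}{h_0}\le-3r+\ep\norm{h_0}\le-2.6\,r\,,\qquad
 0.99\le\sk{t_y}{h_0}\le1.01\,.
\]
Thus $\sk a{h_0}\le-r$ for type (i) and $\sk a{h_0}\le-r/11$ for type (ii).
Consequently $\norm{\tilde a}\ge r/12\ge\ep/4$.

\smallskip
(c) {\it If $\ep\ge\frac r6$, then $-q\,t_x\in\pa F(A)$ for some $q\in\,]0,2r]$.}
There is $v\in E$ with $\sk v{P(w)}\ge1/\sqrt2$ and, thus, $g_v(w)>\frac65$. Hence
$F(w,\frac r6)\ge\frac65r$, while $F(w,0)=r$. By continuity there is
$u\in\,]0,\frac r6[$ such that $F(w,u)$ differs from $r$ and from the four numbers
$g_v(w)r$. At $y=(w,u)$ only type (ii) occurs, with $t_y=t_x$ and $\delta_y=r$.
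Since $F$ is even in $u$, both vectors $-q\,t_x\pm p\,e_3$ belong to $\pa F(A)$,
and so does their mean.

\smallskip
(d) {\it The descent step.} Let $\ep\ge\frac r6$ and
$\norm{\tilde a}\ge\frac\ep4$. The set $\pa F(A)$ is symmetric with respect to the
plane $\{u=0\}$. Hence $\tilde a$ lies in that plane and
\[
 h:=-\tilde a/\norm{\tilde a}=h_nn_x+h_tt_x\quad\text{with }h_n^2+h_t^2=1\,.
\]
By minimality, $\sk ah\le-\norm{\tilde a}$ for all $a\in\pa F(A)$. With (c) we get
$h_t>0$ and $\norm{\tilde a}\le2r$. Now write $\tilde a$ as a convex combination of
elements of $G$ with positive weights. Each of them must satisfy
$\sk ah=-\norm{\tilde a}$. If one of them has type (i), then
\[
 |\sk{n_y}h|\le\norm{\tilde a}+\delta_y\le4r\quad\text{and, thus,}\quad
 |h_n|\le5r\,.
\]
Otherwise $|\sk{t_y}{n_x}|\le\ep$ implies $|\sk{\tilde a}{n_x}|\le4r\ep$ and, thus,
$|h_n|\le16r$. In both cases $|h_n|\le16r$ and $h_t\ge0.98$. The new point
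$x+\ep h=(w^+,0)$ is given by
\[
 w^+=(1+r+\ep h_n)P(w)+\ep h_t\,JP(w)\,.
\]
For $r^+:=\norm{w^+}-1$ and the oriented angle $\varphi$ from $w$ to $w^+$ we
obtain, using \eqref{gold} for the upper bound of $r^+$,
\begin{equation}\label{step}
 0<r(1-16\ep)\le r^+\le r-\tfrac14\ep^2\quad\text{and}\quad
 \tfrac\ep2\le\varphi\le\ep\,.
\end{equation}

(e) {\it The iteration.} We claim that $x_k=(w_k,0)$ with
$r_k:=\norm{w_k}-1\in\,]0,r_0]$ and $\ep_k\ge r_k/6$ for all $k$. Suppose this
holds for some $k$. A null step requires $\ep_k>r_k/3$ by (b) and preserves the
claim. A descent step requires $\ep_k<r_k$, since otherwise the ball contains a
minimizer of $F$ and $\tilde a_k=0$. Thus \eqref{step} applies, and the claim is
again preserved.

By (b) there are only finitely many consecutive null steps. Each of the infinitely
many descent steps gives $r_{k+1}\le r_k-r_k^2/144$. Hence $r_k\to0$. By the lower
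bound for $r^+$ in \eqref{step}, the sum of the $\ep_k$ over the descent steps must
be infinite. Therefore the polar angle of $w_k$ increases to infinity with
increments tending to zero, while $\norm{w_k}\to1$. This gives the assertion.
\end{pf}

Notice that, by Corollary~\ref{sd}, the same method converges for the same function
as soon as $\tau\ep$ is replaced with $\tau\ep^p$ for some $p\in\,]0,1[$.

\section{Bundle methods}\label{bundle}

Bundle methods do not confine their trial points $y$ to a small ball. Instead each
$a\in\pa f(y)$ is penalized at the current point $x$ by a locality measure
\begin{equation}\label{loc}
 \beta\ge\max\big\{f(x)-f(y)-\sk a{x-y},\ \gamma\norm{x-y}^2\big\}
\end{equation}
with fixed $\gamma>0$ (cf.\ \cite{Mifflin,Kiwiel85,SZ}). We allow any $\beta$ above
this bound, so that one may also use the modulus of the linearization error or an
upper estimate of the distance. More generally we call $(a,\beta)$ a {\it cut} at
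$x$ from $K$ if there is a bundle $b$ on $K$ with
\[
 a=a_b\quad\text{and}\quad
 \beta\ge\max\big\{f(x)-\ell_b(x),\ \gamma\,s_b(x)^2\big\}\,.
\]
Since $a_b$, $\ell_b(x)$, and $s_b(x)^2$ depend linearly on the weights, convex
combinations of cuts at $x$ are cuts at $x$. Thus aggregation by convex
combination is included. Aggregation rules that average the distances first and
square them afterwards are not covered.

\begin{prop}[gradient inequality for cuts]\label{cuts}
Let $f$, $K$, $c$ be as in Theorem~\ref{main} and let $\gamma>0$. Then there are
$\rho>0$ and an admissible $\psi$ on $]0,\rho[$ such that
\[
 \psi\big(f(x)-c\big)\sqrt{\norm a^2+\beta}\ge1
\]
for all $x\in K$ with $0<f(x)-c<\rho$ and all cuts $(a,\beta)$ at $x$ from $K$. If
$f$ is semialgebraic, we can take $\psi(r)=Cr^{-\theta}$ with
$\theta\in\,]\frac12,1[$.
\end{prop}

\begin{pf}{}
Let $\rho_0$, $\psi_0$ be given by Theorem~\ref{main} and choose $\rho\le1$ with
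$\rho+2L\sqrt{\rho/\gamma}\le\rho_0$. Set $r:=f(x)-c$ and
$W:=\sqrt{\norm a^2+\beta}$, and let $b$ be a bundle belonging to the cut. If
$\beta\ge r/2$, then $W\ge\sqrt{r/2}$. Otherwise $s_b(x)\le\sqrt{r/\gamma}$ and,
with \eqref{err},
\[
 \tfrac r2<r-\beta\le\ell_b(x)-c\le r+2Ls_b(x)<\rho_0\,.
\]
Then \eqref{main-e} implies
$1\le\psi_0(\frac r2)(\norm a+s_b(x))\le(1+\gamma^{-1/2})\,\psi_0(\frac r2)\,W$.
Hence the assertion holds with
$\psi(r):=(1+\gamma^{-1/2})\psi_0(\frac r2)+\sqrt{2/r}$. In the semialgebraic case
this function is bounded by a power as stated.
\end{pf}

Let us now describe a step of a {\it proximal bundle method}. At $x_k$ one has a
finite nonempty set $C_k$ of cuts and a symmetric positive definite matrix $H_k$.
One computes the minimizer $d_k$ of
\[
 d\mapsto M_k(d)+\tfrac12\sk{H_kd}d\quad\text{where}\quad
 M_k(d):=\max_{(a,\beta)\in C_k}\big(\sk ad-\beta\big)\,,
\]
and the predicted decrease $v_k:=-M_k(d_k)$. Then, with fixed $\sigma\in\,]0,1]$,
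one selects $t_k\ge0$ such that
\begin{equation}\label{ser}
 x_{k+1}=x_k+t_kd_k\quad\text{satisfies}\quad
 f(x_{k+1})\le f(x_k)-\sigma t_kv_k\,.
\end{equation}
The choice $t_k=0$ is a null step. We do not specify how trial points, cuts, and
step sizes are generated.

\begin{theo}[convergence of bundle methods]\label{bconv}
Let $f:\R^n\to\R$ be locally Lipschitz continuous and definable and let $K$ be a
closed ball. Let $(x_k)\subset K$ satisfy \eqref{ser}, where $C_k$ consists of cuts
at $x_k$ from $K$. Suppose that the eigenvalues of $H_k$ lie in
$[\nu_k,\kappa\nu_k]$ with $\nu_k\ge\nu$ for constants $\nu>0$ and $\kappa\ge1$.
Then:
\begin{enumerate}
\item[\rm(1)] $(x_k)$ has finite length and converges to some $\bar x$.
\item[\rm(2)] If $(H_k)$ is bounded and $\liminf_kv_k=0$, then $\bar x$ is
 critical. The condition on $v_k$ is satisfied if $t_k\not\to0$.
\item[\rm(3)] If $f$ is semialgebraic, $(H_k)$ is bounded, and $\inf_kt_k>0$ (in
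 particular null steps are not counted), then there is $\eta>0$ with
 \[
  \norm{x_k-\bar x}=O(k^{-\eta})\quad\text{and}\quad
  f(x_k)-f(\bar x)=O(k^{-1-2\eta})\,.
 \]
\end{enumerate}
\end{theo}

\begin{pf}{}
By optimality of $d_k$ there is a convex combination $(a_k,\beta_k)$ of the cuts
that are active at $d_k$ such that $a_k=-H_kd_k$. It is again a cut at $x_k$ and
\[
 v_k=\sk{H_kd_k}{d_k}+\beta_k\ge\nu_k\norm{d_k}^2+\beta_k\ge0\,.
\]
For $W_k:=\sqrt{\norm{a_k}^2+\beta_k}$ and $M:=\kappa+1/(2\sqrt\nu)$ we get
\begin{equation}\label{dw}
 \norm{d_k}\,W_k\le\kappa\nu_k\norm{d_k}^2+\norm{d_k}\sqrt{\beta_k}\le Mv_k
 \quad\text{and}\quad W_k^2\le\max\{1,\kappa\nu_k\}\,v_k\,.
\end{equation}

For (1) let $\bar x$ be an accumulation point, let $r_k:=f(x_k)-f(\bar x)$, and let
$\rho$, $\psi$ be given by Proposition~\ref{cuts} for $c=f(\bar x)$. If
$x_{k+1}\ne x_k$, then $t_kv_k>0$ and, thus, $r_k>0$. If in addition $r_k<\rho$,
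then \eqref{dw} and \eqref{ser} give
\[
 \norm{x_{k+1}-x_k}\le\psi(r_k)\,W_k\,t_k\norm{d_k}\le M\psi(r_k)\,t_kv_k
 \le\frac M\sigma\,\psi(r_k)(r_k-r_{k+1})\,.
\]
Lemma~\ref{len} implies the assertion.

For (2) we have $W_k\to0$ along a subsequence by \eqref{dw}. The corresponding
bundles $b_k$ satisfy $a_{b_k}\to0$ and $s_{b_k}(x_k)\to0$. For fixed $\ep>0$ and
large $k$, the points of $b_k$ outside $\cball{\bar x}\ep$ have total weight at most
$4s_{b_k}(x_k)^2/\ep^2\to0$. Since all gradients are bounded by $L$, we obtain
$0\in\pa f(\cball{\bar x}\ep)$. The intersection of these sets over $\ep>0$ is
$\pa f(\bar x)$ (cf.\ \cite[Cor.\ 2.10]{MS}). The last statement of (2) follows from
$\sum_kt_kv_k<\infty$.

For (3) we can assume that all $r_k$ are positive, since otherwise $(x_k)$ is
eventually constant. With $\psi(r)=Cr^{-\theta}$ and some $C_1,C_2>0$ we have
$r_k-r_{k+1}\ge C_1W_k^2\ge C_2r_k^{2\theta}$ for large $k$. By convexity of
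$r\mapsto r^{1-2\theta}$,
\[
 r_{k+1}^{1-2\theta}-r_k^{1-2\theta}
 \ge(2\theta-1)\,r_k^{-2\theta}(r_k-r_{k+1})\ge(2\theta-1)\,C_2\,.
\]
Hence $r_k=O(k^{-1/(2\theta-1)})$, and Lemma~\ref{len} gives
$\norm{x_k-\bar x}=O(r_k^{1-\theta})$. The assertion follows with
$\eta=(1-\theta)/(2\theta-1)$.
\end{pf}

We close by showing that neither of the two terms in \eqref{loc} can be dropped in
Theorem~\ref{bconv} and that the exponent two cannot be increased. Here we use
that the theorem admits arbitrary bounded trial points.

\begin{exam}
We work in $\R^4$ with $H_k=I$ at points $x=(r,0,0,z)$, where $|z|\le1$ and $r>0$
is small. Both semialgebraic functions below satisfy $f(x)=r$ and
$e_1\in\pa f(x)$, which gives the cut $(e_1,0)$.
\begin{enumerate}
\item[(1)] Replace $\norm{x-y}^2$ in \eqref{loc} with $\norm{x-y}^\omega$ for some
 $\omega>2$. For rational $q\in\,]1,\frac\omega2]$ let
 \[
  f(\xi)=\max\{|\xi_1|-|\xi_2|-|\xi_3|,0\}-(2+\xi_4)|\xi_2|^q-(2-\xi_4)|\xi_3|^q\,.
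 \]
 Define $\ep>0$ by $(q-1)(2+z)\ep^q=r$. At the points $(0,\pm\ep,0,z)$ the
 gradients are $\big(0,\mp q(2+z)\ep^{q-1},0,-\ep^q\big)$, and both linearization
 errors at $x$ vanish. The mean of the two cuts is $(-pe_4,\beta)$ with $p=\ep^q$
 and $\beta=\gamma(r^2+\ep^2)^{\omega/2}=O(r^2)$. Using the third coordinate and
 $2-z$ instead, we obtain a cut $(+pe_4,\beta)$.
\item[(2)] Drop the linearization error in \eqref{loc} and let
 \[
  f(\xi)=\max\big\{|\xi_1|,\ (2+\xi_4)|\xi_2|,\ (2-\xi_4)|\xi_3|\big\}\,.
 \]
 The points $(0,\pm r,0,z)$ and $(0,0,\pm r,z)$ provide the mean cuts
 $(\pm pe_4,\beta)$ with $p=r$ and $\beta=2\gamma r^2$.
\end{enumerate}
In both cases $p$ lies between two positive multiples of $r$. For the two cuts
$(e_1,0)$ and $(\mp pe_4,\beta)$ the direction and the predicted decrease are
\[
 d=-v\,e_1\pm(1-v)\,p\,e_4\quad\text{and}\quad v=\frac{p^2+\beta}{1+p^2}\,,
\]
where $v$ lies between two positive multiples of $r^2$. Since $f(x+d)=f(x)-v$, the
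step $t=1$ satisfies \eqref{ser}. Iterating, we get $r_{k+1}=r_k-v_k$ and, thus,
$r_k\to0$ and $\sum_kr_k=\infty$. The last coordinate changes by an amount
comparable to $r_k$ with a sign of our choice. Hence it can be led from $-\frac12$
to $\frac12$ and back infinitely often, and the bounded sequence $(x_k)$ does not
converge.
\end{exam}

\end{document}
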